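# Inconsistency of Stochastic Alternating Gradient Descent for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study alternating gradient descent for a rank-$d$ factorization $XY^\top$ of $A\in\mathbb R^{m\times n}$ when each sweep uses one unbiased noisy sample of $A$ and the step size $\eta_t$ tends to zero. We show that the iteration can cancel its own step-size decay by inflating one factor. For isotropic noise of entrywise variance $\sigma^2$ and $\eta_t\sim\alpha/\sqrt t$, the limiting time-averaged squared error exceeds the optimum by exactly $d\,(m\sigma^2-\frac1{2\alpha^2})_+$. When $d\le\operatorname{rank}A$, this holds with high probability from almost every initialization. Simultaneous updates with the same samples reach the optimum for every $\alpha$. For general noise covariance and an unbalanced start, we identify the objective that the iteration optimizes in place of the loss. When the steps decay more slowly than $t^{-1/2}$, it performs principal component analysis of the noisy samples and can lose the signal entirely.

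## 1 Introduction

Our subject is the long-run behavior of alternating gradient descent (AGD) on

$$f(X,Y)=\tfrac12\|XY^\top-A\|_F^2,\qquad X\in\mathbb R^{m\times d},\quad Y\in\mathbb R^{n\times d},\tag{1}$$

when $A$ is available only through noisy samples.

Ward and Kolda [WK23] proved fast linear convergence of AGD with exact gradients. They use an unbalanced initialization, with one factor of size $\eta^{-1/2}$ and the other of size $\eta^{1/2}$. They name stochastic gradient methods as a motivation, and they discuss how their initialization relates to the tendency of gradient descent to balance the factors. They also report that alternation matters little in experiments. This suggests a question:

*With noisy gradients, which scale does AGD choose for its factors, and does that choice affect what it converges to?*

We show that, unless the steps decay quickly enough, AGD moves to the Ward–Kolda scale by itself. The factor updated second grows like $\eta_t^{-1/2}$. The effective step size of the other factor is $\eta_tY_t^\top Y_t$, which then stays bounded away from zero, so the noise is never averaged out.

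The mechanism can be described heuristically. Let $\Xi$ be the noise in the current sample. The first half-step adds $\eta\,\Xi Y$ to $X$. The second multiplies this by $\eta\,\Xi^\top$, and so adds $\eta^2\,\mathbb E[\Xi^\top\Xi]\,Y$ to $Y$ on average. This bias is small, but the loss offers no resistance along the rescaling $(X/c,cY)$. For $\eta_t\sim\alpha/\sqrt t$, the matrix $Y^\top Y$ begins to grow like $t^{\alpha^2m\sigma^2}$. It outruns the step size exactly when $\alpha^2m\sigma^2>1/2$. Most of our work concerns what happens next, when the effective step is no longer small.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\Delta$ for the forward difference in time. The matrix $A$ is arbitrary, $d\le n$, and $f_*=\min f$.

**Assumption 1 (Stochastic AGD).** The samples $A_t=A+\Xi_t$ are i.i.d., with $\mathbb E\,\Xi_t=0$ and $\|A_t\|_F\le b$. The update is

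$$\begin{aligned}X_{t+1}&=X_t-\eta_t(X_tY_t^\top-A_t)Y_t,\\ Y_{t+1}&=Y_t-\eta_t(X_{t+1}Y_t^\top-A_t)^\top X_{t+1}.\end{aligned}\tag{2}$$

The *simultaneous* iteration uses $X_t$ in place of $X_{t+1}$ in the second line.

Put $\Sigma=\mathbb E\,\Xi_t^\top\Xi_t$. The noise is *isotropic* if $\Sigma=vI$ and $\mathbb E\,\Xi_t\Xi_t^\top=wI$, where $v=m\sigma^2$, $w=n\sigma^2$ and $\sigma>0$. Independent entries of variance $\sigma^2$ are an example.

**Assumption 2 (Step sizes and key quantities).** We take $\eta_t=\alpha(t+t_*)^{-\gamma}$ with $\alpha>0$ and $0<\gamma\le1/2$. Set $\beta=1/(2\alpha^2)$ if $\gamma=1/2$, and $\beta=0$ otherwise. Then, for some $p\in(0,1/2]$,

$$\eta_{t+1}/\eta_t=1-\beta\eta_t^2+O(\eta_t^{2+p}).\tag{3}$$

*With high probability* means with probability tending to one as $t_*\to\infty$, that is, as $\eta_0\to0$. The events in question concern the whole infinite trajectory.

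We use throughout the quantities

$$P=X^\top X,\quad Q=Y^\top Y,\quad D=Q-P,\quad W_t=\sqrt{\eta_t}\,Y_t,\quad S=W^\top W.$$

For $Y$ of rank $d$, let $\Pi$ be the orthogonal projection onto its column span. The loss after an exact refit of $X$, and its gradient, are

$$g(Y)=\min_Xf(X,Y)=\tfrac12\|A(I-\Pi)\|_F^2,\qquad \nabla g(Y)=-(I-\Pi)A^\top AYQ^{-1}.$$

**Assumption 3 (Ordinary initialization).** The pair $(X_0,Y_0)$ does not depend on $t_*$, and $f\to f_*$ along the gradient flow started there. Moreover, either $d\le\operatorname{rank}A$ or $D_0\succ0$.

The gradient flow of (1) converges to a global minimizer from almost every point [BRTW22]. Assumption 3 therefore holds almost everywhere when $d\le\operatorname{rank}A$.

## 3 Main results

The first result gives the exact limit for isotropic noise.

**Theorem 3.1 (Sharp threshold).** Let Assumptions 1–3 hold with isotropic noise, and put $\mu=(m\sigma^2-\beta)_+$. With high probability, $\sigma_d(Y_t)\to\infty$,

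$$\eta_tY_t^\top Y_t\to\frac{2\mu}{m\sigma^2+\mu}\,I,\qquad\text{and}\qquad \frac1T\sum_{t<T}\|X_tY_t^\top-A\|_F^2\to2f_*+d\mu .$$

Under the same hypotheses, with high probability the simultaneous iteration stays bounded and satisfies $\|X_tY_t^\top-A\|_F^2\to2f_*$.

The second result allows general noise and starts at the unbalanced scale. Here $Y$ is the large factor, whereas in [WK23] it is $X$.

**Theorem 3.2 (The limiting objective).** Let Assumptions 1 and 2 hold with $\Sigma\succ\beta I$. Take $X_0=\eta_0^{1/2}\bar X$ and $Y_0=\eta_0^{-1/2}W_0$, where $\bar X$ and $W_0$ are fixed, $\operatorname{rank}W_0=d$ and $\|W_0\|\le1$. With high probability, $W_t$ stays in a compact set of rank-$d$ matrices and the following hold.

1. If $\gamma=1/2$, every limit point of $W_t$ satisfies $\|W\|<1$ and is a critical point of
$$J(W)=\|A\Pi\|_F^2+\operatorname{tr}(W^\top\Sigma W)+\frac\beta2\Big(\log\det(I-W^\top W)-\|W\|_F^2\Big).$$
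2. If $\gamma<1/2$, then $W_t^\top W_t\to I$ and $X_{t+1}Y_{t+1}^\top-A_t\Pi_t\to0$.
3. Suppose that $\gamma<1/2$ and that $M=A^\top A+\Sigma$ has simple eigenvalues. Let $\Pi_*$ project onto its top $d$ eigenvectors. Then $\Pi_t\to\Pi_*$, provided $W_0$ lies outside a Lebesgue-null set. This null set contains no $W_0$ with $W_0^\top W_0=I$ and $\operatorname{rank}(\Pi_*W_0)=d$.
4. If no minimizer of $g$ has a $\Sigma$-invariant column span, then $\liminf_t g(Y_t)>f_*$.

Several comments are in order.

1. For isotropic noise and $\eta_t\sim\alpha/\sqrt t$, the average loss tends to the optimum if and only if $\alpha^2m\sigma^2\le1/2$. For $\gamma<1/2$ the excess squared error is $md\sigma^2$, which is the error of fitting $X$ to a single sample.
2. For anisotropic noise, even the learned subspace is generally wrong, so refitting $X$ does not repair the error. The step-size decay enters the limiting objective $J$ through a logarithmic barrier.
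3. The results are asymptotic, and the required size of $t_*$ depends on the problem. We do not treat anisotropic noise from an ordinary initialization or without the condition $\Sigma\succ\beta I$.

### 3.1 Our contribution and prior work

With exact gradients, the simultaneous method matches the rate of [WK23] from an unbalanced start [XWZ+24]. Gradient flow conserves $D$ [DHL18], while large steps [WCZT22] and noise [Gin20, ZWLW24] push simultaneous gradient descent toward balance. In particular, [ZWLW24] identifies the noise equilibrium of two-layer linear networks, and [XBCZ26] shows that anisotropic noise can select sharper minimizers. The simultaneous part of Theorem 3.1 is expected from this literature, and we include it for comparison. The theory of [LWA22] describes noise-induced drift along a manifold of minimizers for times of order $\eta^{-2}$. Our effect appears later, when the iterates have left every fixed compact set.

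Iteration (2) is the block stochastic gradient method of Xu and Yin [XY15] with two blocks in fixed order. They observed that sharing a sample biases the later block's gradient by $O(\eta)$. For convex problems they recovered the usual rate with steps proportional to $t^{-1/2}$. Their analysis assumes iterates bounded in mean square. Theorem 3.1 shows that this assumption fails for (1) under our schedules.

The closest mechanism appears in [TME25]. There, two layers updated in turn on one sample generate a term quadratic in the label, which speeds up the learning of single-index models. The first-layer weights are normalized at every step, so the growth studied here does not occur.

To our knowledge, the threshold, the exact limiting error and the objective $J$ are new. The flow obtained for $\gamma<1/2$ is Oja's subspace flow [Oja89]. Our averaging argument uses the Poisson-equation method of stochastic approximation [BMP90], with estimates that are uniform over effective step sizes from order $\eta$ to order one.

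## 4 Preliminary lemmas

Constants $c,C$ and $O(\cdot)$ may depend on the problem data and on parameters declared fixed. They do not depend on $t$ or $t_*$. The notation $o(1)$ refers to $t_*\to\infty$, uniformly in $t$.

We measure time by the clock $\tau_t=\sum_{u<t}\eta_u^2$, which tends to infinity. A *window of length $\theta$* is an interval $[t,t']$, where $t'$ is the first index with $\tau_{t'}-\tau_t\ge\theta$. For fixed $\theta$ and large $t_*$, (3) gives

$$\tau_{t'}-\tau_t\le2\theta,\qquad \eta_u=\eta_te^{-\beta(\tau_u-\tau_t)+o(1)}\quad(t\le u\le t'),\qquad t'-t\asymp\eta_t^{-2}.\tag{4}$$

A statement about a window holds *typically* if, given the past, it fails with probability at most $C\eta_t^{-4}e^{-c/\sqrt{\eta_t}}$. These bounds sum to $o(1)$ over all $t\ge0$. Thus, with high probability, such a statement holds in every window whose starting point meets its hypotheses.

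The polynomial $f$ has finitely many critical values, and every critical value of $g$ is one of them. Fix $\epsilon_0\in(0,b^2/2]$ so that none lies in $(f_*,f_*+2\epsilon_0]$. We have $\|A\|_F\le b$ and $\|P\|_F^2+\|Q\|_F^2=\|D\|_F^2+2\|XY^\top\|_F^2$. Hence

$$f\le f_*+2\epsilon_0\quad\Longrightarrow\quad\|XY^\top\|_F\le3b,\qquad\|P\|_F,\|Q\|_F\le\|D\|_F+5b.\tag{5}$$

If $d\le\operatorname{rank}A$, we decrease $\epsilon_0$ so that $\sigma_d(XY^\top)\ge\sigma_d(A)/2$ on this sublevel set. This is possible by compactness and the Eckart–Young theorem.

**Lemma 4.1 (Change of the imbalance).** With $K=X_{t+1}^\top\Delta X$, iteration (2) satisfies

$$\Delta D=\Delta Y^\top\Delta Y+\Delta X^\top\Delta X-KS-SK^\top.$$

The simultaneous iteration satisfies $\Delta D=\Delta Y^\top\Delta Y-\Delta X^\top\Delta X$.

*Proof.* In both cases $\Delta P=K+K^\top-\Delta X^\top\Delta X$. For (2), we have $\eta_t(X_{t+1}Y^\top-A_t)Y=-\Delta X(I-S)$, so $\Delta Y^\top Y=K(I-S)$. For the simultaneous iteration, $\Delta Y^\top Y=X^\top\Delta X=K-\Delta X^\top\Delta X$. Substitute into $\Delta Q=\Delta Y^\top Y+Y^\top\Delta Y+\Delta Y^\top\Delta Y$. ∎

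**Proposition 4.2 (A bounded window).** Assume isotropic noise, and fix $L$ and $\theta$. Run either iteration on a window of length $\theta$, stopped when $\max(\|P\|_F,\|Q\|_F)>L$. Put $\eta=\eta_t$. Typically, for all $t\le i\le j$ up to and including the stopping time,

$$f_j-f_i\le-c\eta\sum_{u=i}^{j-1}\|\nabla f_u\|_F^2+C\eta^{1/4}\big(1+\eta(j-i)\big),\tag{6}$$

$$\Big\|D_j-D_t-\sum_{u=t}^{j-1}\eta_u^2(wP_u\pm vQ_u)\Big\|\le C\eta^{1/8}.\tag{7}$$

The sign is $+$ for (2) and $-$ for the simultaneous iteration.

The proof is in Appendix B.

**Proposition 4.3 (Leaving the balanced region).** Under the hypotheses of Theorem 3.1:

1. There is a deterministic time $t_-$ at which, with high probability, either iteration has $f\le f_*+\epsilon_0$ and $D=D_0+o(1)$.
2. There is a constant $\kappa_0$ with the following property. For every fixed $\bar\rho>0$, there is a deterministic time $t_0$ at which, with high probability, iteration (2) has
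$$\lambda_{\min}(D)\ge\bar\rho,\qquad\|D\|\le\kappa_0\lambda_{\min}(D),\qquad\eta_{t_0}\|D\|\le1,\qquad f\le f_*+\epsilon_0.$$

The proof is in Appendix C.

We next describe the dynamics when $D$ is large. For $0\prec S\prec2I$, the operator $\mathcal L_S(H)=H-(I-S)H(I-S)$ is invertible. Define

$$\Gamma=\mathcal L_S^{-1}(W^\top\Sigma W),\qquad V(W)=-\nabla g(W)+\Sigma W-W\Gamma-\tfrac\beta2W.\tag{8}$$

For isotropic noise, $\Gamma=v(2I-S)^{-1}$. In that case, let $\varphi_\tau$ be the flow on $[0,3/2]$ of

$$\dot x=x\,a(x),\qquad a(x)=2v\,\frac{1-x}{2-x}-\beta.\tag{9}$$

The function $a$ is strictly decreasing, and $|a|\le2v+\beta$.

**Proposition 4.4 (An unbalanced window).** Fix $\kappa\ge1$. There are positive constants $\bar\rho$, $c$, $C$ and $\theta\le1/(8\|\Sigma\|+4\beta)$ with the following property. Suppose that at time $t$, with $\rho=\lambda_{\min}(D_t)$, iteration (2) satisfies

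$$\rho\ge\bar\rho,\qquad\|D_t\|\le\kappa\rho,\qquad\eta_t\|D_t\|\le\tfrac54,\qquad\rho\|X_t\|_F^2\le20b^2.\tag{U}$$

Then, throughout the window of length $\theta$,

$$\|D_u-D_t\|\le\rho/10,\qquad\lambda_{\min}(D_u)\|X_u\|_F^2\le20b^2,\qquad S_u\preceq\tfrac32I.\tag{10}$$

Put $\delta=C\rho^{-p}$ and $h=\eta_t/\rho$. For isotropic noise, the following typically hold for all $t\le i\le j\le t'$.

**(a)** Each ordered eigenvalue of $\eta_jD_j$ is within a factor $e^{\pm\delta}$ of the image under $\varphi_{\tau_j-\tau_t}$ of the corresponding eigenvalue of $\eta_tD_t$.

**(b)** $\displaystyle g_j-g_i\le-ch\sum_{u=i}^{j-1}\|\nabla g(Y_u/\sqrt\rho)\|_F^2+\delta\big(1+h(j-i)\big).$

**(c)** $\displaystyle\Big|\sum_{u=t}^{j-1}\big(2f_u-2g_u-\operatorname{tr}(S_u\Gamma_u)\big)\Big|\le\delta\,(t'-t).$

For general noise, if also $\eta_t\rho\ge1/\kappa$, then typically, for all $t\le j\le t'$,

**(d)** $\displaystyle\Big\|W_j-W_t-\sum_{u=t}^{j-1}\eta_u^2V(W_u)\Big\|\le\delta.$

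The proof is in Appendix D.

**Lemma 4.5 (The limiting flow).** Along $\dot W=V(W)$ the following hold.

1. If $Se=xe$ and $\|e\|=1$, then $e^\top\dot Se=x\big(2v_e\frac{1-x}{2-x}-\beta\big)$ for some $v_e\in[\lambda_{\min}(\Sigma),\|\Sigma\|]$.
2. If $S\prec I$, then $\dot J\ge2\|V\|_F^2$, and $V=0$ implies $\nabla J=0$.
3. If $\beta=0$, the set $\{S=I\}$ is invariant. On it, $\frac d{d\tau}\operatorname{tr}(W^\top MW)=2\|V\|_F^2$, and $W(\tau)$ has the same column span as $e^{\tau M}W(0)$.

*Proof.* Since $W^\top\nabla g(W)=0$, (8) gives

$$W^\top V=(I-S)\Gamma S-\tfrac\beta2S.\tag{11}$$

Also $e^\top\Gamma e=v_e/(2-x)$, where $v_e=e^\top W^\top\Sigma We/x$. This proves part 1.

For part 2, put $H=\Gamma-\frac\beta2(I-S)^{-1}$. Differentiation gives $\frac12\nabla J=V+WH$, and (11) reads $W^\top V=(I-S)HS$. Therefore

$$\tfrac12\dot J=\|V\|_F^2+\|(I-S)^{1/2}HS^{1/2}\|_F^2 .$$

If $V=0$, then $H=0$, and so $\nabla J=0$.

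For part 3, $S=I$ gives $\Gamma=W^\top\Sigma W$, so $V=(I-WW^\top)MW$. This field is tangent to $\{S=I\}$ and yields the stated derivative. The solution is $e^{\tau M}W(0)N(\tau)$, where $\dot N=-NW^\top MW$ and $N(0)=I$. ∎

## 5 Proofs of the main results

### Proof of Theorem 3.1 for alternating updates

Apply Proposition 4.4 with $\kappa=2\max(\kappa_0,5)$. By enlarging $\bar\rho$, we may make $\bar\delta=C\bar\rho^{-p}$ as small as needed below. Condition (U) holds at the time $t_0$ of Proposition 4.3, because $\rho\|X\|_F^2\le\operatorname{tr}(PQ)\le9b^2$.

Let $t_0<t_1<\cdots$ be the endpoints of consecutive windows. Write $\rho_k,\delta_k$ for the values at $t_k$, and $x_k\le y_k$ for the extreme eigenvalues of $\eta_{t_k}D_{t_k}$.

*Condition (U) persists.* Suppose it holds up to $t_k$. Its last inequality at $t_{k+1}$ follows from (10). Since $a(5/4)<0$, part (a) gives $y_{k+1}\le e^{\bar\delta}\varphi_\theta(5/4)\le5/4$.

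During one window, the flow (9) changes a point by a factor of at most $e^{1/2}$. If $x_k\le1/4$, the flow from $x_k$ stays below $1/2$, where $a+\beta\ge2v/3$. Then (a) and (4) give $\rho_{k+1}\ge e^{v\theta/2}\rho_k$. If $x_k>1/4$, then $x_{k+1}\ge1/8$. In either case,

$$\rho_{k+1}\ge\min\big\{e^{v\theta/2}\rho_k,\ 1/(8\eta_{t_{k+1}})\big\}\ge\bar\rho.\tag{12}$$

It remains to bound the condition number. Because $a$ is decreasing, the flow does not increase $y/x$ for $y\ge x$. Let $\ell\le k+1$ be the last index with $x_\ell>1/4$, or $\ell=0$ if there is none. Then $y_\ell/x_\ell\le\kappa/2$. After $\ell$ the numbers $\rho_i$ grow geometrically, so

$$\frac{y_{k+1}}{x_{k+1}}\le\frac\kappa2\exp\Big(2\sum_{i=\ell}^k\delta_i\Big)\le\frac\kappa2e^{O(\bar\delta)}\le\kappa .$$

Thus (U) holds at every $t_k$. By (12), $\rho_k\to\infty$. Hence $\delta_k\to0$ and, by (10), $\sigma_d(Y_t)\to\infty$.

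*The scale converges.* Put $x_*=2\mu/(v+\mu)$. Then $a<0$ above $x_*$, and $a>0$ on $(0,x_*)$. For small $\epsilon>0$, part (a) gives

$$y_{k+1}\le e^{\delta_k}\max\{x_*+\epsilon,\ e^{\theta a(x_*+\epsilon)}y_k\}.$$

If $x_*>0$, it also gives

$$x_{k+1}\ge e^{-\delta_k}\min\{x_*-\epsilon,\ e^{\theta a(x_*-\epsilon)}x_k\}.$$

Hence $x_k,y_k\to x_*$, and (a) extends this convergence to times inside the windows. Since $S_t-\eta_tD_t=\eta_tP_t\to0$, we obtain $S_t\to x_*I$.

*The average error converges.* By (10), the matrices $Y_u/\sqrt{\rho_k}$ lie in a fixed compact set of rank-$d$ matrices. On that set, $\|\nabla g\|_F$ is bounded below wherever $\epsilon/2\le g-f_*\le2\epsilon_0$. Also $g_{t_0}\le f_*+\epsilon_0$, and $h(t'-t)\ge c$ in every window. Part (b) and Lemma A.2 therefore give $g(Y_t)\to f_*$.

Next, $\operatorname{tr}(S_t\Gamma_t)\to dvx_*/(2-x_*)=d\mu$. Sum (c) over the windows that begin before $T$. Since $t_{k+1}-t_k=O(t_k+t_*)$ and $\delta_k\to0$, the total error divided by $T$ tends to zero. The average of $2f_t$ thus tends to $2f_*+d\mu$. ∎

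### Proof of Theorem 3.1 for simultaneous updates

Use consecutive windows of length $1$, starting at $t_-$. Suppose a window begins with $f\le f_*+\epsilon_0$ and $\|D\|_F\le L_1$. Apply Proposition 4.2 with $L=2L_1+5b$.

By (6) and Lemma A.2, $f\le f_*+2\epsilon_0$ up to and including the stopping time. With $\nu=\min(v,w)$, (5) then gives

$$\langle D,wP-vQ\rangle=(v+w)\|XY^\top\|_F^2-v\|Q\|_F^2-w\|P\|_F^2\le9(v+w)b^2-\nu\|D\|_F^2.$$

Together with (7), this yields

$$\|D_j\|_F^2\le e^{-2\nu(\tau_j-\tau_t)}\|D_t\|_F^2+9(v+w)b^2/\nu+o(1).$$

For a large fixed $L_1$, we get $\|D\|_F\le2L_1$ in the window, so stopping does not occur. At the end of the window, $\|D\|_F\le L_1$ and $f\le f_*+\epsilon_0$ again. By induction the iterates are bounded, and Lemma A.2 gives $f_t\to f_*$. ∎

### Proof of Theorem 3.2

*Tracking the flow.* Let $\Phi_\tau$ be the flow of $V$. Since $\Sigma\succ\beta I$, we can choose $0<\underline x<\lambda_{\min}(S_0)$ so that the derivative in Lemma 4.5(1) is positive for $x\le2\underline x$. That derivative is negative for $x>1$. For $\tau>0$, the map $\Phi_\tau$ therefore sends the compact set

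$$\mathcal K=\{W:\underline xI\preceq W^\top W\preceq\tfrac54I\}$$

into its interior.

Enlarge $b$ so that $\|\bar X\|_F\le b$, and take $\kappa=3/\underline x$. Then (U) and $\eta_t\rho\ge1/\kappa$ hold at $t=0$. Suppose they hold at the start of a window, with $W_t\in\mathcal K$. By (10), the iterates in this window lie in a fixed compact set on which $V$ is Lipschitz. Proposition 4.4(d) and Gronwall's inequality give

$$\|W_j-\Phi_{\tau_j-\tau_t}(W_t)\|\le C\eta_t^p.\tag{13}$$

Hence $W_{t'}\in\mathcal K$. By (10), $S_{t'}-\eta_{t'}D_{t'}=o(1)$, so the hypotheses hold again at $t'$. Thus (13) holds in every window. Proposition A.3 applies to the path interpolated in the clock $\tau$, and its limit set $\Omega\subset\mathcal K$ is invariant.

*Part 1.* If $\beta>0$, Lemma 4.5(1) shows that $\Phi_\tau(\mathcal K)\subset\{S\prec I\}$ for large $\tau$. Hence $\Omega\subset\{S\prec I\}$. By Lemma 4.5(2), Sard's theorem and Proposition A.3, we have $V=0$ and $\nabla J=0$ on $\Omega$.

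*Part 2.* If $\beta=0$, Lemma 4.5(1) shows that $S\to I$ exponentially along the flow, uniformly on $\mathcal K$. Hence $\Omega\subset\{S=I\}$. Now

$$X_{t+1}Y_{t+1}^\top=A_tW_tW_t^\top+X_t(I-S_t)Y_t^\top+X_{t+1}\Delta Y_t^\top.$$

The last two terms tend to zero, because $X_t=O(\eta_t^{1/2})$, $Y_t=O(\eta_t^{-1/2})$ and $\Delta Y_t=O(\eta_t^{3/2})$. Also $W_tW_t^\top-\Pi_t\to0$.

*Part 4.* If $\beta=0$, the equilibria on $\{S=I\}$ span invariant subspaces of $M$. The function $\operatorname{tr}(W^\top MW)$ takes finitely many values on them, so Lemma 4.5(3) and Proposition A.3 apply. Thus $V=0$ on $\Omega$ for every $\gamma$.

If some $W\in\Omega$ minimized $g$, then (8) would give $\Sigma W=W(\Gamma+\frac\beta2I)$. Its span would be $\Sigma$-invariant, which is excluded. Compactness of $\Omega$ gives the claim.

*Part 3.* Since $V(WO)=V(W)O$ for orthogonal $O$, the flow descends to the manifold of rank-$d$ matrices $WW^\top$. There it has finitely many equilibria, one for each set $\mathcal I$ of $d$ eigenvectors of $M$. The argument above also applies to exact solutions, so each solution converges to one of these equilibria.

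By Lemma 4.5(3), the linearization along $\{S=I\}$ has eigenvalues $\lambda_j(M)-\lambda_i(M)$, with $i\in\mathcal I$ and $j\notin\mathcal I$. The transverse directions contract by Lemma 4.5(1). Hence $\Pi_*$ is exponentially stable, and every other equilibrium has an unstable direction. By the stable manifold theorem, the basins of the other equilibria are null sets. By Lemma 4.5(3), they contain no orthonormal $W_0$ with $\operatorname{rank}(\Pi_*W_0)=d$.

For $W_0$ outside these basins, (13) brings $W_tW_t^\top$ into any prescribed neighborhood of $\Pi_*$ within a fixed number of windows. Exponential stability keeps it near $\Pi_*$ when the errors $C\eta_0^p$ are small. Its limit points are equilibria, so its limit is $\Pi_*$. ∎

## 6 Examples

The following values come from the theorems, not from simulations.

**The threshold.** Let $A$ be $100\times100$ of rank five with singular values in $[0.9,1]$, as in the experiments of [WK23]. Take $d=5$ and independent noise entries $\pm0.1$. The critical constant is $\alpha=1/\sqrt2$. For $\eta_t=(t+t_*)^{-1/2}$, we get $\eta_tY_t^\top Y_t\to\frac23I$. The average squared error tends to $2.5$, which is at least half of $\|A\|_F^2$. With simultaneous updates it tends to zero.

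**Unbiased subsampling.** Let $A=(2,1)$, $d=1$ and $\gamma<1/2$. Form $A_t$ by independently doubling or deleting each entry with equal probability. Then $M=\left(\begin{smallmatrix}8&2\\2&2\end{smallmatrix}\right)$. Start at the exact factorization with $W_0=(2,1)^\top/\sqrt5$. The span of $Y_t$ moves away from $(2,1)$ and converges to the span of $(2,\sqrt{13}-3)$.

**Loss of the signal.** Let $A=(1,0)$, $d=1$ and $\gamma<1/2$, with $\Xi_t=(\pm1,\pm2)$ and independent signs. Then $M=\operatorname{diag}(2,4)$. From any unit vector $W_0$ with nonzero second coordinate, however small, $A\Pi_t\to0$ with high probability.

## A Tools from stochastic approximation

**Lemma A.1.** Let $\xi_u$ be $N$ martingale differences bounded by $C$, and let $h,\delta>0$. With probability at least $1-2N^2e^{-2\delta^2/(C^2h)}$,

$$\Big|\sum_{u=i}^{j-1}\xi_u\Big|\le\delta\,(1/h+j-i)\qquad\text{for all }i\le j.$$

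*Proof.* Use Azuma's inequality, the bound $(1/h+k)^2\ge4k/h$, and a union bound. ∎

We apply this lemma to matrices entry by entry.

**Lemma A.2.** Let $0<\epsilon\le\epsilon_0$, $0<h\le1$ and $0<\delta\le\min(\omega,\epsilon)/4$. Let $\ell_u,q_u\ge0$, with $\ell_t\le\epsilon_0$. Suppose that $q_u\ge\omega$ whenever $u<t'$ and $\epsilon/2\le\ell_u\le2\epsilon_0$. If

$$\ell_j-\ell_i\le-h\sum_{u=i}^{j-1}q_u+\delta\big(1+h(j-i)\big)\qquad(t\le i\le j\le t'),$$

then $\ell_j\le\max\{\epsilon,\ \ell_t+\delta-\omega h(j-t)/2\}$.

In particular, consider consecutive windows with $h(t'-t)\ge c$ and a common $\omega=\omega(\epsilon)$ for each $\epsilon$. If all the $\delta$ are small enough, then $\ell\le\epsilon_0$ at the endpoints and $\ell\le2\epsilon_0$ throughout. If also $\delta\to0$, then $\ell_u\to0$.

*Proof.* By induction on $j$, we have $\ell_u\le2\epsilon_0$ for $u<j$. If $\ell_i\le\epsilon/2$ for some $i\le j$, the last such $i$ gives $\ell_j\le\epsilon/2+\delta(1+h)\le\epsilon$. Otherwise, apply the hypothesis with $i=t$.

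Once also $\delta\le\omega c/4$, the bound gives $\ell_{t'}\le\max\{\epsilon,\ell_t-\omega c/4\}$. The remaining claims follow. ∎

**Proposition A.3** ([Ben99], Theorem 5.7 and Proposition 6.4). Let $\Phi$ be a semiflow, and let $z$ be a continuous path with compact closure. Suppose that, for every $\Theta$,

$$\sup_{0\le s\le\Theta}\|z(\tau+s)-\Phi_s(z(\tau))\|\to0\qquad(\tau\to\infty).$$

Then the limit set $\Omega$ of $z$ is compact and connected, and $\Phi_s(\Omega)=\Omega$. Suppose also that a continuous function on $\Omega$ increases strictly along nonconstant orbits, and that its set of values at equilibria has empty interior. Then $\Omega$ consists of equilibria.

## B Proof of Proposition 4.2

Before the stopping time, both iterations satisfy

$$(\Delta X,\Delta Y)=-\eta_u\nabla f_u+\eta_u(\Xi_uY,\ \Xi_u^\top X)+O(\eta^2).\tag{14}$$

Thus $\Delta f=-\eta_u\|\nabla f_u\|_F^2+\eta\xi_u+O(\eta^2)$, where the $\xi_u$ are bounded martingale differences. Lemma A.1 with $h=\eta$ and $\delta=\eta^{1/4}$ gives (6).

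The loss is bounded and the window has $O(\eta^{-2})$ steps, so (6) implies $\eta^2\sum\|\nabla f_u\|_F^2\le C\eta^{1/4}$. By Cauchy–Schwarz,

$$\eta^2\sum\|\nabla f_u\|_F\le C\eta^{1/8}.\tag{15}$$

Up to errors $O(\eta^2\|\nabla f_u\|_F+\eta^3)$, the conditional means of $\Delta X^\top\Delta X$, $\Delta Y^\top\Delta Y$ and $KS$ are $\eta_u^2vQ$, $\eta_u^2wP$ and $0$. Lemma 4.1 gives $\Delta D=O(\eta^2)$, so by Lemma A.1 its martingale part sums to $O(\eta^{1/4})$. Together with (15), this proves (7). ∎

## C Proof of Proposition 4.3

*Part 1.* Choose a time $T_0$ at which the gradient flow has $f\le f_*+\epsilon_0/2$. Let $t_-$ be the first index with $\sum_{u<t_-}\eta_u\ge T_0$. Stop the iterates if they leave the unit neighborhood of the flow's path.

By (14) and Lemma A.1, with high probability they follow the Euler scheme up to errors whose partial sums are $O(\eta_0^{1/4})$. By Gronwall's inequality, they stay within $O(\eta_0^{1/4})$ of the flow. The flow conserves $D$, which proves part 1.

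*Part 2.* Use one window of fixed length $\Theta$ starting at $t_-$, and let $\tau$ denote the clock since $t_-$. By (6) and Lemma A.2, the bounds (5) hold up to and including the stopping time. Then (7) and Gronwall's inequality give

$$\|D\|_F+5b\le(\|D_0\|_F+5b+1)\,e^{(v+w)\tau}.\tag{16}$$

Take $L$ to be the right side at $\tau=2\Theta$. Then stopping does not occur, and the window ends with $f\le f_*+\epsilon_0$.

By (7), $D_j=\tilde D_j+o(1)$, where

$$\tilde D_j=D_0+\sum_{u=t_-}^{j-1}\eta_u^2(wP_u+vQ_u).$$

This sequence is increasing in the semidefinite order.

Suppose $d\le\operatorname{rank}A$, and let $e$ be a unit vector. The matrix $X(I-ee^\top)Y^\top$ has rank less than $d$, so $\sigma_d(XY^\top)\le\|Xe\|\|Ye\|$. Hence

$$e^\top(wP+vQ)e\ge2\sqrt{vw}\,\|Xe\|\|Ye\|\ge\sqrt{vw}\,\sigma_d(A).$$

Under either alternative of Assumption 3, there are therefore positive constants $\Theta_1,c_1,C_1$, independent of $\Theta$, such that $c_1I\preceq\tilde D\preceq C_1I$ when $\tau$ first passes $\Theta_1$. The upper bound comes from (16).

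From then on, $\operatorname{tr}P\le\operatorname{tr}(PQ)/\lambda_{\min}(D)\le18b^2/c_1$, and

$$\Delta\tilde D=\eta_u^2\big(v\tilde D+(v+w)P+o(1)\big).$$

Solving this linear recursion, we find that at the end of the window

$$\tfrac12c_1e^{v(\Theta-\Theta_1)}I\preceq D\preceq C_2e^{v(\Theta-\Theta_1)}I,\qquad C_2=C_1+\frac{18(v+w)b^2}{vc_1}+1.$$

Set $\kappa_0=2C_2/c_1$. Choose $\Theta>\Theta_1$ so that the lower bound exceeds $\bar\rho$, and then let $t_*\to\infty$. ∎

## D Proof of Proposition 4.4

Write $\eta=\eta_t$, $s=\eta\rho\le5/4$ and $\chi=\eta_u/\eta$. Then $hs=\eta^2$ and $h/s=\rho^{-2}$. All constants below are uniform in $\rho$ and $s$.

### Step 1: deterministic bounds

Suppose the first two bounds in (10) hold up to time $u$. For large $\bar\rho$,

$$\|S_u\|\le\tfrac54\big(\tfrac{11}{10}+23b^2/\rho^2\big)\le\tfrac32.$$

Also $Y_u=O(\rho^{1/2})$ and $X_u=O(\rho^{-1/2})$. Update (2) then gives

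$$\Delta X=O(\eta_u\rho^{1/2}),\qquad X_{u+1}=O(\rho^{-1/2}),\qquad\Delta Y=O(\eta_u\rho^{-1/2}).$$

By Lemma 4.1, $\|\Delta D\|\le C_0\eta_u^2\rho$, where $C_0$ depends only on $\kappa$ and $b$. Choosing $\theta\le1/(20C_0)$ preserves the first bound in (10).

For the second bound, put $Z=X_uY_u^\top$ and $\rho_u=\lambda_{\min}(D_u)$. Then

$$\Delta\|X\|_F^2\le\eta_u\big(-2\langle Z-A_u,Z\rangle+\tfrac32\|Z-A_u\|_F^2\big)\le\eta_u\big(-\tfrac14\|Z\|_F^2+\tfrac52b^2\big).$$

Since $\|Z\|_F^2\ge\rho_u\|X_u\|_F^2$, it follows that

$$\rho_u\|X_{u+1}\|_F^2\le20b^2(1-\eta_u\rho_u/8).$$

For large $\bar\rho$, we also have $\rho_{u+1}/\rho_u\le1+2C_0\eta_u^2\le1+\eta_u\rho_u/8$. This closes the induction and proves (10).

### Step 2: averaging

Define the bounded quantities

$$\hat Y=Y/\sqrt\rho,\quad\hat X=\sqrt\rho\,X,\quad N=A\hat Y(\hat Y^\top\hat Y)^{-1},\quad E=\hat X-N,\quad\hat S=S/s,\quad\hat\Gamma=s\chi\Gamma .$$

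Thus $E$ is the deviation of $\hat X$ from its least-squares value.

Call an adapted sequence *slow* if it is bounded and has increments $O(h)$. By Step 1, $\hat Y$ is slow and stays in a compact set of rank-$d$ matrices. By (3), $\chi$ is slow. Hence $N$, $\nabla g(\hat Y)$, $\hat S$ and $\hat S^{-1}$ are slow.

The self-adjoint operator $\mathcal L_S/s$ maps $H$ to $\hat SH+H\hat S-s\hat SH\hat S$, so it is slow. Since $csI\preceq S\preceq\frac32I$, its eigenvalues are at least $(1-\|I-S\|^2)/s\ge c/2$. Its inverse is therefore slow, and so are $\Gamma$ and $\hat\Gamma$.

Let $\mathbb E_u$ denote expectation given $A_0,\dots,A_{u-1}$. With $\zeta=\chi\,\Xi_u\hat Y$, the first line of (2) becomes

$$\hat X_{u+1}=N+E(I-S)+s\zeta,\qquad\mathbb E_u\zeta=0,\qquad s^2\,\mathbb E_u\zeta^\top\zeta=\mathcal L_S(\hat\Gamma).\tag{17}$$

Consequently, both $Z_u=E_u$ and $Z_u=E_u^\top E_u-\hat\Gamma_u$ satisfy a recursion

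$$Z_{u+1}=Z_u-s\mathcal B_uZ_u+s\xi_u+O(h),$$

where the $\xi_u$ are bounded martingale differences. In the first case $\mathcal B_uZ=Z\hat S_u$, and in the second $\mathcal B_u=\mathcal L_{S_u}/s$.

Given a slow sequence $G_u$, set $\psi_u=\langle\mathcal B_u^{-1}G_u,Z_u\rangle$, which is bounded. The recursion yields

$$\langle G_u,Z_u\rangle=\frac{\psi_u-\psi_{u+1}}s+\langle\mathcal B_u^{-1}G_u,\xi_u\rangle+O(\rho^{-2}).\tag{18}$$

Write $z_u\simeq z_u'$ if, typically,

$$\Big\|\sum_{u=i}^{j-1}(z_u-z_u')\Big\|\le C\rho^{-p}\,(1/h+j-i)\qquad(t\le i\le j\le t').\tag{19}$$

Bounded martingale differences are $\simeq0$. This follows from Lemma A.1 with $\delta=\rho^{-1/2}$, for which $\delta^2/h=1/\eta$. The telescoping term in (18) sums to $O(1/s)=O(\rho^{-2}/h)$. Therefore $\langle G_u,Z_u\rangle\simeq0$, and we obtain the following rule.

*Suppose a bounded one-step quantity has a conditional mean that is affine in $E$ and $E^\top E$, with slow coefficients. Up to $\simeq$, it equals that conditional mean with $E$ replaced by $0$ and $E^\top E$ replaced by $\hat\Gamma$.*

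### Step 3: the four estimates

**(a)** Put $B=\sqrt\rho\,\Delta X/s=-E\hat S+\zeta$ and $\hat K=K/\eta=(N+E+sB)^\top B$. Lemma 4.1 reads

$$\frac{\Delta D}{\eta^2\rho}=B^\top B-\hat K\hat S-\hat S\hat K^\top+O(\rho^{-2}).$$

For isotropic noise, $\hat\Gamma$ commutes with $S$. The rule and (17) give

$$B^\top B\simeq s^{-2}\big(S^2+S(2I-S)\big)\hat\Gamma=2s^{-2}S\hat\Gamma,\qquad\hat K\simeq s^{-1}S\hat\Gamma.$$

Let $\bar D_u=\eta_uD_u$ and $F(x)=x\,a(x)$. Using (3) and $S-\bar D=O(s\rho^{-2})$, we obtain

$$\frac{\Delta\bar D}{\eta^2s}\simeq\frac{\chi^2}s\big(2S(I-S)\Gamma-\beta\bar D\big)\simeq\frac{\chi^2}sF(\bar D).$$

Since $\eta^2(1/h+t'-t)\le C$, (19) gives

$$\Big\|\bar D_j-\bar D_t-\sum_{u=t}^{j-1}\eta_u^2F(\bar D_u)\Big\|\le Cs\rho^{-p}.$$

The matrix function $F$ vanishes at zero and is Lipschitz on symmetric matrices with spectrum in $[0,3/2]$. The Euler discretization error is thus $O(s\eta^2)$, and Gronwall's inequality gives

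$$\|\bar D_j-\varphi_{\tau_j-\tau_t}(\bar D_t)\|\le Cs\rho^{-p}.$$

Both matrices have eigenvalues at least $cs$, and $\varphi_\tau$ is increasing. Weyl's inequality proves (a).

**(b)** The second line of (2) is

$$\Delta\hat Y/h=\chi\big(A_u^\top\hat X_{u+1}-\hat Y\hat X_{u+1}^\top\hat X_{u+1}\big).$$

By (17), the rule replaces $A_u^\top\hat X_{u+1}$ with $A^\top N+s\chi\Sigma\hat Y$. It replaces $\hat X_{u+1}^\top\hat X_{u+1}$ with $N^\top N+\hat\Gamma$. Since $A^\top N-\hat YN^\top N=-\nabla g(\hat Y)$,

$$\Delta\hat Y/h\simeq-\chi\nabla g(\hat Y)+s\chi^2(\Sigma\hat Y-\hat Y\Gamma).\tag{20}$$

The same computation applies after multiplication by any slow factor.

Taylor's theorem gives $\Delta g/h=\langle\nabla g(\hat Y),\Delta\hat Y/h\rangle+O(h)$. When $\Sigma=vI$, the last term of (20) is orthogonal to $\nabla g(\hat Y)$. Thus $\Delta g/h\simeq-\chi\|\nabla g(\hat Y)\|_F^2$, which proves (b).

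**(c)** By Pythagoras,

$$2f-2g=\|E\hat Y^\top\|_F^2\simeq\langle\hat Y^\top\hat Y,\hat\Gamma\rangle=\operatorname{tr}(S\Gamma).$$

Now use (19) and $1/h=s/\eta^2\le C(t'-t)$.

**(d)** We have $W=\sqrt{s\chi}\,\hat Y$ and $\nabla g(\hat Y)=\sqrt{s\chi}\,\nabla g(W)$. Multiply (20) by $\sqrt{s\chi}$, and account for the change of step size using (3). This gives

$$\Delta W/h\simeq s\chi^2V(W).$$

Finally, $hs\chi^2=\eta_u^2$, and $h(t'-t)\le C/s\le C\kappa$. Hence (19) proves (d). ∎
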